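# Uncoordinated Finite-time State Feedback for Linearized Two-lane Traffic: A Resonance Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Krstic bring the linearized two-lane Aw-Rascle-Zhang (ARZ) model to equilibrium in finite time with two variable speed limits (VSLs), each an integral of the state of both lanes. This paper asks whether each VSL can use an integral of its own lane only. For congested lanes with distinct wave speeds, the obstruction is arithmetic. Let $R_1,R_2$ be the round-trip times of waves in the two lanes. On any road, finite-time convergence with bounded gains forces $R_1=R_2$. With square-integrable gains it forces $R_1/R_2\in\{1/2,1,2\}$, and with gains in $L^p$ for some $p>1$ it forces $R_1/R_2$ to be rational. The settling time is always exactly $R_1+R_2$. For weak lane changing we construct gains at every rational ratio and obtain a necessary and sufficient condition for each $p\ge 3/2$. In that regime, communication in one direction removes the obstruction. The same results hold for collocated observers.

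## 1 Introduction

Stop-and-go oscillations in congested traffic are commonly described by the ARZ model [1,2]. For a single lane, its linearization is a $2\times2$ hyperbolic system. Backstepping [3] brings such a system to rest in one round-trip time, the time a wave needs to cross the road upstream and return.

Yu and Krstic [4] treat two lanes coupled by lane changing, with one VSL per lane at the outlet. Building on [5], they obtain finite-time state feedback and a collocated observer, both with bounded gains. Each VSL reads both lanes. They note that their kernels have a degree of freedom that can be used to coordinate the VSLs. This suggests asking how much coordination is needed.

Related work has mainly addressed convergence time. The feedback of [6] is faster than that of [5]. Optimal control times are studied in [7,8] and surveyed in [9]. By [8], the minimal control time of the two-lane system is the larger of the two round-trip times. These results do not restrict the information available to each input. In finite dimensions such restrictions are the subject of decentralized control, including the theory of fixed modes and pole placement [10,11]. We know of no earlier characterization of decentralized finite-time feedback for hyperbolic systems coupled inside the domain.

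Our main result concerns static *lane-wise* feedback, in which each VSL reads only its own lane. Finite-time convergence is possible only for the following ratios.

| Gains in $L^p$ | Longer : shorter round-trip time |
|---|---|
| $3\le p\le\infty$ | 1:1 |
| $2\le p<3$ | 1:1, 2:1 |
| $5/3\le p<2$ | 1:1, 2:1, 3:1 |
| $3/2\le p<5/3$ | 1:1, 2:1, 3:1, 4:1, 3:2 |

This holds for every road length, every steady state with the ordering of speeds assumed in [4], and gains of any size. For weak lane changing, every entry of the table is attained. Without lane changing, two one-lane controllers work at any ratio, so arbitrarily rare lane changes are enough to create the obstruction.

The proof shows that the two lanes must divide one chain of complex zeros between them. Integrability of the gains forces this division to be periodic over long stretches. The step is a quantitative use of the Szegő-Helson theorem on finitely valued sequences with a spectral gap. We adapt the prediction argument and the cyclotomic argument of Borichev, Sodin and Weiss [12]. The construction of gains uses Wiener-Hopf factorization [13]. Representing one lane's feedback by a kernel on its round-trip interval follows the idea of Russell's canonical form [14].

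Section 2 states the problem and Section 3 derives the characteristic function. Section 4 proves the necessary conditions and Section 5 constructs the controllers. Section 6 treats observers and shows that every ratio occurs in the traffic model.

## 2 Problem Statement

### 2.1 Linearized two-lane ARZ model

Number the slow lane 1 and the fast lane 2. For $\{i,j\}=\{1,2\}$ and $x\in[0,L]$, the model is

$$
\begin{aligned}
\partial_t\rho_i+\partial_x(\rho_iv_i)&=\frac{\rho_j}{T_j}-\frac{\rho_i}{T_i},\\
\partial_tv_i+(v_i-\gamma p_i)\partial_xv_i&=\frac{\rho_j(v_j-v_i)}{T_j\rho_i}+\frac{V(\rho_i)-v_i}{T_i^e},
\end{aligned}
$$

where $p_i=v_m(\rho_i/\rho_m)^\gamma$ and $V(\rho_i)=v_m-p_i$. The $T_i$ are lane-changing times and the $T_i^e$ are relaxation times. The inflows are constant and the outlet velocities are actuated.

Linearize at a uniform steady state $(\rho_i^\star,v_i^\star)$. From now on $v_i$ denotes the velocity deviation, and $w_i=\gamma p_i^\star(\rho_i-\rho_i^\star)/\rho_i^\star+v_i$. As in [4, Section 2.3], $y=(w_1,w_2,v_1,v_2)^\top$ satisfies

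$$
\partial_ty+\Lambda\partial_xy=Ay,\qquad w_i(0,t)=k_iv_i(0,t),\qquad v_i(L,t)=U_i(t). \tag{1}
$$

Here $\Lambda=\operatorname{diag}(\epsilon_1,\epsilon_2,-\mu_1,-\mu_2)$, $\epsilon_i=v_i^\star$, $\mu_i=\gamma p_i^\star-v_i^\star$ and $k_i=-\mu_i/\epsilon_i$. The matrix $A$ is real and constant. We write $a^{vw}_{ij}$ for the coefficient of $w_j$ in the equation for $v_i$, and similarly for the other entries. In particular,

$$
a^{vw}_{12}=\frac{v_2^\star-v_1^\star}{T_1\gamma p_2^\star},\qquad a^{vw}_{21}=\frac{v_1^\star-v_2^\star}{T_2\gamma p_1^\star}.
$$

The regime of [4] is $0<\epsilon_1<\epsilon_2$ and $0<\mu_2<\mu_1$. It implies our standing assumption:

$$
\epsilon_i,\mu_i>0,\qquad \epsilon_1\ne\epsilon_2,\qquad \mu_1\ne\mu_2,\qquad k_1k_2\,a^{vw}_{12}a^{vw}_{21}<0. \tag{2}
$$

Let $\eta$ be the largest modulus of the eight entries of $A$ that couple different lanes. Call the system *$M$-regular* if:

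- $L,\epsilon_i,\mu_i,|k_i|,|\epsilon_1-\epsilon_2|,|\mu_1-\mu_2|$ lie in $[1/M,M]$;
- the entries of $A$ have modulus at most $M$;
- $|a^{vw}_{12}|,|a^{vw}_{21}|\ge\eta/M$.

Every system satisfying (2) is $M$-regular for some $M$. *Weak lane changing* means that $\eta$ is small with $M$ fixed.

### 2.2 Lane-wise feedback

Put $y_i=(w_i,v_i)^\top$. We consider laws

$$
U_i(t)=\int_0^L\big(F_{i1}(x)y_1(x,t)+F_{i2}(x)y_2(x,t)\big)\,dx \tag{3}
$$

with real row vectors $F_{ij}\in L^p(0,L)^2$, $1\le p\le\infty$. The state feedback of [4] has this form with $p=\infty$. The law is *lane-wise* if $F_{12}=F_{21}=0$, and we then write $F_i=F_{ii}$.

For $y_0\in L^\infty$, integration along characteristics gives a unique closed-loop solution, with $\|y(t)\|_\infty\le Ce^{Ct}\|y_0\|_\infty$. The loop is *finite-time stable* if there is a $T$ such that all solutions vanish for $t>T$. The least such $T$ is the *settling time*. Define

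$$
\sigma_i=\frac L{\epsilon_i},\quad \tau_i=\frac L{\mu_i},\quad R_i=\sigma_i+\tau_i,\quad R=R_1+R_2,\quad \theta_i=\frac{R_i}R.
$$

The convergence time proved in [4] is $t_f=R-\sigma_2$.

## 3 Characteristic Function of the Closed Loop

### 3.1 High-frequency modes

A function $e^{st}y(x)$ solves the closed loop if it satisfies the inlet conditions and

$$
sy+\Lambda y'=Ay,\qquad \Phi_iy:=v_i(L)-\int_0^L(F_{i1}y_1+F_{i2}y_2)\,dx=0. \tag{4}
$$

By an *amplitude* we mean a bounded continuous function of $x\in[0,L]$ and $|s|\ge r_0$ that is holomorphic in $1/s$, including at $s=\infty$, and real for real $s$. The radius $r_0$ is large and depends only on $M$.

Since $\Lambda^{-1}$ has simple eigenvalues, the eigenvalues and eigenvectors of $\Lambda^{-1}(I-A/s)$ are holomorphic in $1/s$. Thus the differential equation in (4) has four modes $E^w_j,E^v_j$, equal to $e^{-sx/\epsilon_j}$ and $e^{sx/\mu_j}$ times amplitudes. At $s=\infty$ these amplitudes are the corresponding coordinate vectors, multiplied by $e^{a^{ww}_{jj}x/\epsilon_j}$ and $e^{-a^{vv}_{jj}x/\mu_j}$ respectively. The equation for $v_i$ shows that in the mode $E_j^w$,

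$$
\frac{v_i}{w_j}=\frac{\epsilon_j\,a^{vw}_{ij}}{(\epsilon_j+\mu_i)s}+O(s^{-2}). \tag{5}
$$

For $i\ne j$, let $Y_j$ be the combination of $E^w_j,E^v_j,E^v_i$ that satisfies both inlet conditions and $v_j(0)=1$. These three linear equations are nonsingular at $s=\infty$ because $k_i\ne0$. The three coefficients are holomorphic in $1/s$ and tend to $k_j,1,0$.

Let $Y_j^0$ be the same function for the system with the cross-lane entries deleted. It has only lane-$j$ components. The construction is holomorphic in the entries of $A$, and the amplitudes at $s=\infty$ do not involve the cross-lane entries. Cauchy estimates therefore give

$$
Y_j-Y_j^0=s^{-1}\big(e^{-sx/\epsilon_j}b_{j0}+e^{sx/\mu_1}b_{j1}+e^{sx/\mu_2}b_{j2}\big), \tag{6}
$$

with amplitudes $|b_{jl}|\le C(M)\eta$. By (5), for $i\neq j$ the $v_i$-component of $b_{j0}$ at $x=L$, $s=\infty$ is

$$
c_{ij}=k_j\,a^{vw}_{ij}\,\frac{\epsilon_j}{\epsilon_j+\mu_i}\,e^{a^{ww}_{jj}\sigma_j}. \tag{7}
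$$

Put $G_{ij}=\Phi_iY_j$ and $\ell_i=e^{-a^{vv}_{ii}\tau_i}$. Let $\nu=1+O(\eta^2/s^2)$ be the determinant of the $v$-components of $Y_1,Y_2$ at $x=0$. Define

$$
D(s)=\frac{e^{-s(\tau_1+\tau_2)}\det G(s)}{\ell_1\ell_2\,\nu(s)}.
$$

**Lemma 1.** *For any law (3), $D$ extends to an entire function that is bounded in every right half-plane. The loop is finite-time stable if and only if $D\equiv1$. In that case the settling time is at most $R$.*

**Proof.** The quotient $\det G/\nu$ is the determinant of $\Phi=(\Phi_1,\Phi_2)^\top$ on the two solutions with $v(0)=(1,0),(0,1)$ that satisfy the inlet conditions. Hence $D$ is entire of exponential type, and its zeros are the closed-loop eigenvalues.

Let $|s|\to\infty$ in a right half-plane. By the Riemann-Lebesgue lemma, $\Phi E^w_j\to0$, and $e^{-s\tau_j}\Phi E^v_j$ tends to $\ell_j$ times the $j$th coordinate vector. Expanding $\det G$ over pairs of distinct modes gives $D\to1$.

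Finite-time stability excludes eigenvalues. Then $D=e^{as+b}$ by Hadamard's theorem, so $D\equiv1$.

Conversely, suppose $D\equiv1$. The Laplace transform $\hat y$ solves $s\hat y+\Lambda\hat y'-A\hat y=y_0$ with homogeneous boundary conditions. It is therefore entire, and it is bounded on some half-plane $\operatorname{Re}s\ge s_0$.

Take $\operatorname{Re}s\le s_0$ with $|s|$ large. Integrating the $v$-modes from $0$ and the $w$-modes from $L$ gives a bounded particular solution. The four functions $E^v_j$ and $e^{s\sigma_j}E^w_j$ are bounded. The matrix of the four boundary conditions on them has bounded entries and a determinant comparable in modulus to $|e^{sR}D(s)|$. Cramer's rule gives $|\hat y|\le Ce^{-R\operatorname{Re}s}$. By the Paley-Wiener theorem, $y$ vanishes for $t>R$. ∎

### 3.2 Separation of the two lanes

Write

$$
D=g_1g_2+W,\qquad g_1=\frac{e^{-s\tau_1}G_{11}}{\ell_1\nu},\quad g_2=\frac{e^{-s\tau_2}G_{22}}{\ell_2},\quad W=-\frac{e^{-s(\tau_1+\tau_2)}G_{12}G_{21}}{\ell_1\ell_2\nu}. \tag{8}
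$$

For $H\ge2r_0$, we use the following spaces of functions on the line $\operatorname{Re}s=-H$.

- $\mathcal M$ is the Banach algebra of transforms $\int_{\mathbb R}e^{-st}dm(t)$ of real measures, with norm $\int e^{Ht}d|m|$. The *support* of an element means the support of its measure.
- $\mathcal I\subset\mathcal M$ is the ideal of elements with a density $f$ such that $e^{Ht}f\in L^1\cap L^p$. Its norm $\|\cdot\|$ is the sum of these two norms.
- $\mathcal I_i\subset\mathcal I$ consists of the elements supported in $[0,R_i]$.

An element supported in $(-\infty,b]$ extends holomorphically to $\operatorname{Re}s<-H$, where it is $O(e^{-b\operatorname{Re}s})$.

For $0<\alpha\le1$, the function $(-s)^{-\alpha}$ has density $|t|^{\alpha-1}\mathbf 1_{t<0}/\Gamma(\alpha)$ and $\mathcal M$-norm $H^{-\alpha}$. Consequently,

$$
(-s)^{-\alpha}\in\mathcal I\quad\text{if }\alpha=1\text{ or }\alpha>1-1/p. \tag{9}
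$$

Expand an amplitude $b$ in powers of $1/s$. For each $x$, it is then an element of $\mathcal M$ supported in $(-\infty,0]$, within distance $2r_0\sup|b|/H$ of its value at infinity.

**Lemma 2.** *Consider a lane-wise law. Below, $C$ depends only on $M$, and $C_H$ only on $M,H,p$.*

*(a) The function $f_i=e^{-s\tau_i}\Phi_iY_i^0/\ell_i-1$ lies in $\mathcal I_i$. The map $F_i\mapsto f_i$ is an affine isomorphism from $L^p(0,L)^2$ onto $\mathcal I_i$, and $\|F_i\|_{L^p}\le C(1+\|f_i\|)$.*

*(b) We have $g_i=1+f_i+\delta_i$. Here $\delta_i\in\mathcal I$ is supported in $(-\infty,R_i]$, is affine in $f_i$, and satisfies $\|\delta_i\|\le C_H\eta(1+\|f_i\|)$.*

*(c) For $i\ne j$ we have $G_{ij}=c_{ij}s^{-1}e^{-s\sigma_j}B_i$. Here $B_i$ is supported in $(-\infty,0]$, is affine in $F_i$, and satisfies*

$$
\|B_i-1\|_{\mathcal M}\le C\Big(\frac1H+\int_0^L|F_i(x)|e^{-H(L-x)/M}dx\Big). \tag{10}
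$$

**Proof.** (a) Remove the diagonal source terms of lane $i$ by exponential scaling. Since $k_i\ne0$, [3, Section 3 and Appendix] gives an invertible Volterra transformation of the resulting $2\times2$ system to two pure transport equations with the same inlet condition. Its kernel and inverse kernel are continuous and bounded in terms of $M$.

Thus the lane-$i$ part of $Y_i^0$ is $\mathcal T_i(k_ie^{-sx/\epsilon_i},e^{sx/\mu_i})^\top$, where $\mathcal T_i$ undoes the transformation and the scaling. Hence

$$
\Phi_iY_i^0=\ell_ie^{s\tau_i}+\int_0^L\big(a_i-\mathcal T_i^*F_i\big)(x)\begin{pmatrix}k_ie^{-sx/\epsilon_i}\\ e^{sx/\mu_i}\end{pmatrix}dx.
$$

Here $a_i$ is bounded and $\mathcal T_i^*$ is an isomorphism of $L^p$, with bounds depending only on $M$. Substitute $t=\tau_i+x/\epsilon_i$ in the first component and $t=\tau_i-x/\mu_i$ in the second. These cover $[\tau_i,R_i]$ and $[0,\tau_i]$. Since $e^{Ht}\ge1$ there, (a) follows.

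(b) By (6), $\Phi_i(Y_i-Y_i^0)$ is $s^{-1}$ times an element of $\mathcal M$ supported in $(-\infty,\sigma_i]$, of norm at most $C_H\eta(1+\|F_i\|_{L^1})$. Now use (a), (9) and the expansion of $1/\nu$.

(c) Since $\Phi_iY_j^0=0$, we may apply $se^{s\sigma_j}\Phi_i$ to (6). The boundary value of the first term is $c_{ij}+O(\eta/H)$ in $\mathcal M$. The other boundary values have norm $O(\eta e^{-H\sigma_j})$. Inside the integral, each exponential multiplied by $e^{s\sigma_j}$ is supported in $(-\infty,0]$ and has norm at most $e^{-H(L-x)/\epsilon_j}$. Divide by $c_{ij}$, whose modulus is at least $\eta/C$. ∎

Combining (2), (7) and Lemma 2(c), we obtain

$$
W=\kappa\,s^{-2}e^{-sR}B,\qquad \kappa=-\frac{c_{12}c_{21}}{\ell_1\ell_2}\in(0,C\eta^2],\qquad B=\frac{B_1B_2}{\nu}. \tag{11}
$$

The constant $\kappa$ does not depend on the gains. For fixed integrable gains, $\|B-1\|_{\mathcal M}\to0$ as $H\to\infty$. Thus no lane-wise law can remove the leading term of $W$.

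## 4 Necessary Conditions for Lane-wise Feedback

In this section a lane-wise law with gains in $L^p$ is fixed, and the loop is finite-time stable. No smallness is assumed, and constants may depend on the system and the gains. By Lemma 1,

$$
g_1g_2=1-W. \tag{12}
$$

### 4.1 Settling time

**Lemma 3.** *The settling time equals $R$.*

**Proof.** Let $s\to-\infty$ along the real axis and put $Y=G_{12}Y_1-G_{11}Y_2$. Then $\Phi_1Y=0$ and $\Phi_2Y=-\det G$. Since $Y_2$ does not contain $E_1^w$, the coefficient of that mode in $Y$ is $(k_1+o(1))G_{12}$. Lemma 2(c) gives $|Y(L)|\ge c\,e^{(\sigma_1+\sigma_2)|s|}/|s|$ for some $c>0$.

Fix a smooth function $b$ that vanishes near $0$ and satisfies $\Phi_1b=0$, $\Phi_2b=1$. A multiple of a $v_2$-profile concentrated near $L$ will do. Then $Y+(\det G)b$ satisfies all the boundary conditions. It is the Laplace transform at $s$ of the solution with data

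$$
y_0=\det G\,(sb+\Lambda b'-Ab),\qquad \|y_0\|_\infty\le C|s|e^{-(\tau_1+\tau_2)|s|}.
$$

If the settling time is $T$, this transform has norm at most $Ce^{T|s|}\|y_0\|_\infty$. Comparing the two bounds gives $T\ge R$. Lemma 1 gives $T\le R$. ∎

### 4.2 Division of the zeros between the lanes

On a half-plane $\operatorname{Re}s\le-H_0$, define

$$
z(s)=\frac{Rs+2\log(-s)-\log(\kappa B(s))}{2\pi\mathrm i},\qquad\text{so that}\qquad W=e^{-2\pi\mathrm iz}.
$$

Take $H_0$ so large that $|B-1|\le1/2$ and, by Cauchy's estimate, $|2\pi\mathrm iz'/R-1|\le1/4$ there. Then $z$ is conformal and bi-Lipschitz, $1+|z|\asymp|s|$, and

$$
2\pi\operatorname{Re}z=R\operatorname{Im}s+O(1),\qquad 2\pi\operatorname{Im}z=-R\operatorname{Re}s-2\log|s|+O(1). \tag{13}
$$

Fix $H>H_0+1$ such that $1-W$ has no zero on $\operatorname{Re}s=-H$. On this line $g_i\to1$ at infinity, so $|g_i|$ is bounded above and away from zero. The line maps to a Lipschitz graph $\mathcal C$ over the real axis, and the half-plane to its left maps onto the region above $\mathcal C$.

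All but finitely many integers $m$ lie above $\mathcal C$. Their preimages $s_m$ are the zeros of $1-W$ in that half-plane, and they are simple. By (12), each belongs to exactly one factor. Put $\chi_m=1$ if $m$ lies above $\mathcal C$ and $g_1(s_m)=0$. Put $\chi_m=0$ otherwise.

**Lemma 4.** *On and above $\mathcal C$, at distance at least $1/4$ from $\mathbb Z$,*

$$
\big|\partial_z\log g_1+2\pi\mathrm i\theta_1\big|\le\frac{C\log(2+|z|)}{1+\max(\operatorname{Im}z,0)}. \tag{14}
$$

*Moreover, as $n\to\infty$,*

$$
\sum_{m=1}^n\chi_{\pm m}=\theta_1n+O(\log^2n). \tag{15}
$$

**Proof.** Lemma 2(b) and (11) give $|g_i|\le Ce^{-R_i\operatorname{Re}s}\le C|s|^2|W|^{\theta_i}$. When $\operatorname{dist}(z,\mathbb Z)\ge1/8$, we also have $|1-W|\ge c\max(1,|W|)$. By (12), the upper bound for $g_2$ is then a lower bound for $g_1$. At such points,

$$
\log|g_1|=2\pi\theta_1\max(\operatorname{Im}z,0)+O(\log(2+|z|)).
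$$

Apply the interior gradient estimate for harmonic functions. Use discs of radius $\operatorname{Im}z/2$ when $\operatorname{Im}z$ is large, and discs of a fixed small radius otherwise. This proves (14).

Next apply the argument principle to the region bounded by $\mathcal C$, the lines $\operatorname{Re}z=1/2$ and $\operatorname{Re}z=n+1/2$, and the line $\operatorname{Im}z=n$. The change of argument along $\mathcal C$ is $O(1)$. By (14), it is $O(\log^2n)$ along the vertical sides and $2\pi\theta_1n+O(\log n)$ along the top. Negative indices are treated in the same way. ∎

### 4.3 Periodicity of the division

Assume in this subsection that $1<p\le2$, and put $r=p/(p-1)$. For $\psi_0\in C_c^\infty(-1,1)$, $\beta\in(0,1)$ and $1/K\le\min(\beta,1-\beta)$, define

$$
\psi(u)=\psi_0(K(u-\beta)),\qquad \varphi(z)=\int\psi(u)e^{2\pi\mathrm iuz}du,\qquad S_n=\sum_m\chi_m\varphi(m-n).
$$

Thus $S_n$ measures the frequency $\beta$ of $\chi$ in a window of width $K$ about $n$.

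**Lemma 5.** *Fix $\psi_0$ and $\beta$. If $K$ is constant or $K=\sqrt N$, then*

$$
\Big(\sum_{n=N}^{2N}|S_n|^r\Big)^{1/r}=o\big(N^{2\beta+2/K}\big)\qquad(N\to\infty).
$$

**Proof.** On and above $\mathcal C$ we have $e^{-2\pi\operatorname{Im}z}\le C(1+|z|)^2$. Integration by parts gives there, for every $k$,

$$
|\varphi(z-n)|\le C_kK^{-1}(1+|z-n|/K)^{-k}(1+|z|)^{2\beta+2/K}.
$$

Together with (14), this justifies the residue theorem in the region above $\mathcal C$:

$$
S_n=\frac1{2\pi}\int_{\mathbb R}\varphi\big(z(-H+\mathrm i\omega)-n\big)h(\omega)\,d\omega,\qquad h(\omega)=\frac{g_1'}{g_1}(-H+\mathrm i\omega).
$$

The density $f$ of $g_1-1$ is supported in $(-\infty,R_1]$ and satisfies $e^{H_0t}f\in L^p$. Hence $te^{Ht}f\in L^p$, and the Hausdorff-Young inequality gives $h\in L^r$.

Put $\omega'=R\omega/2\pi$. For $N\le n\le2N$, (13) gives

$$
|S_n|\le CN^{2\beta+2/K}\int K^{-1}(1+|\omega'-n|/K)^{-2}|h(\omega)|\,d\omega.
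$$

This kernel has uniformly bounded sum in $n$ and integral in $\omega$. By Schur's test, it maps $L^r$ boundedly to $\ell^r$. On $\omega'\ge N/2$, the $L^r$ norm of $h$ tends to zero. On $\omega'<N/2$, the sum and the integral of the kernel are both $O(K/N)$. Together these prove the claim. ∎

**Lemma 6.** *There is a periodic sequence $\xi:\mathbb Z\to\{0,1\}$ of mean $\theta_1$ all of whose frequencies have reduced denominator less than $2r$.*

**Proof.** *Step 1: prediction.* We adapt [12, Lemmas 1 and 3]. Choose $\vartheta\in C_c^\infty(0,\frac1{8r})$ equal to one on some interval. The function $1-\vartheta$, viewed on the unit circle through $\zeta=e^{2\pi\mathrm iu}$, is supported in a proper closed arc. Runge's theorem, applied to $1/\zeta$, gives a polynomial $P$ with $P(0)=1$ and $|P|\le1/2$ on that arc.

The $C^2$ norm of $(1-\vartheta)P^k$ is $O(k^22^{-k})$. Fix $k$ so large that its Fourier coefficients have $\ell^1$ norm less than $1/4$. Write $P^k=1+c_1\zeta+\dots+c_d\zeta^d$. Take $\psi=\vartheta P^k$, with $\beta=1/K=1/(16r)$. Since $\varphi(-j)$ is the $j$th Fourier coefficient of $\psi$,

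$$
|\chi_n+c_1\chi_{n-1}+\dots+c_d\chi_{n-d}-S_n|<1/4.
$$

Call $n$ *good* if $|S_n|<1/4$. At a good $n$, the linear combination above has modulus less than $1/2$. So $\chi_n$ is determined by the preceding $d$ terms, by a rule independent of $n$. By Lemma 5, only $o(N^{1/4})$ integers in $[N,2N]$ are not good.

*Step 2: long periodic windows.* Along a run of good integers, the block of the last $d$ terms evolves under a fixed map of a set with $2^d$ elements. After $2^d$ steps it has period $\Pi=(2^d)!$. Hence, for all but $o(N)$ integers $n\in[N,2N]$, the sequence $\chi$ agrees on $[n-N^{2/3},n+N^{2/3}]$ with a $\Pi$-periodic binary sequence.

There are finitely many such sequences. One of them, $\xi$, therefore serves for at least $cN$ values of $n$, for infinitely many $N$. Its mean is $\theta_1$ by (15).

*Step 3: its frequencies.* Let $\beta\in(0,1)\cap\Pi^{-1}\mathbb Z$ satisfy

$$
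\hat\xi(\beta):=\Pi^{-1}\sum_{m=1}^\Pi\xi_me^{2\pi\mathrm i\beta m}\ne0.
$$

Now take $K=\sqrt N$ and $\psi_0(0)=1$. For $K>\Pi$, Poisson summation gives

$$
\sum_m\xi_m\varphi(m-n)=e^{-2\pi\mathrm i\beta n}\hat\xi(\beta).
$$

Also $\sum_{|j|>N^{2/3}}|\varphi(j)|\to0$. Thus $|S_n|\ge|\hat\xi(\beta)|/2$ for $cN$ values of $n$. Lemma 5 yields $N^{1/r}=o(N^{2\beta})$ along a subsequence, so $\beta>1/(2r)$.

Let $Q$ be the reduced denominator of $\beta$. The polynomial $\sum_{m=1}^{\Pi}\xi_m\zeta^m$ has integer coefficients and is nonzero at one primitive $Q$th root of unity. Since cyclotomic polynomials are irreducible, it is nonzero at all of them. Hence $\hat\xi(1/Q)\ne0$, and the preceding inequality gives $Q<2r$. ∎

### 4.4 Growth on the real axis and the resonance theorem

The Hausdorff-Young inequality gives nothing further when $p>2$. For that range we use the next lemma, which holds for all $p\ge1$.

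**Lemma 7.** *As $x\to+\infty$, $|g_i(-H-x)|\asymp e^{R_ix}x^{-2\theta_i}$.*

**Proof.** The function $h_i=e^{R_is}g_i$ is bounded in $\operatorname{Re}s\le-H$. It is holomorphic across the boundary line and bounded away from zero on it. Its inner-outer factorization gives

$$
\log|h_i(-H-x)|=-b_ix-\sum_{g_i(s_m)=0}\mathcal G_x(m)+O(1),\qquad b_i\ge0.
$$

Here, with $s_m=-H-d_m+\mathrm i\omega_m$,

$$
\mathcal G_x(m)=\operatorname{artanh}\frac{2xd_m}{x^2+d_m^2+\omega_m^2}\ge0.
$$

Since $h_1h_2=e^{Rs}-\kappa s^{-2}B$, adding the two formulas shows that $b_1=b_2=0$ and $\sum_m\mathcal G_x(m)=2\log x+O(1)$.

By (13), $d_m=\frac2R\log(2+|m|)+O(1)$ and $\omega_m=2\pi m/R+O(1)$. For large $x$, it follows that

$$
\mathcal G_x(m)=\Theta_x(m)+O\Big(\frac{x}{x^2+m^2}\Big),\qquad \Theta_x(m)=\frac4R\,\frac{x\log(2+|m|)}{x^2+(2\pi m/R)^2}.
$$

The errors sum to $O(1)$. Summation by parts with (15) gives

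$$
\sum_m(\chi_m-\theta_1)\Theta_x(m)=O(x^{-1}\log^3x).
$$

The sum over the zeros of $g_i$ is therefore $2\theta_i\log x+O(1)$. ∎

**Theorem 8.** *Let system (1) satisfy (2). Suppose that a lane-wise law with gains in $L^p$, $1\le p\le\infty$, makes it finite-time stable.*

*(i) The settling time is exactly $R_1+R_2$. In particular, it exceeds the time $t_f$ of [4].*

*(ii) If $p>1$, then $R_1/(R_1+R_2)$ is rational. Denote its reduced denominator by $q$.*

*(iii) If $p\ge3/2$, or if $p>1$ and $q$ is a prime power, then*

$$
q=2\qquad\text{or}\qquad p<\frac q{q-2}. \tag{16}
$$

**Proof.** Part (i) is Lemma 3.

Let $1<p\le2$. By Lemma 6, $\theta_1$ is rational, and $q$ divides the least common multiple of the denominators occurring in $\xi$. If $q$ is a prime power, it divides one of them. Then $q<2r$, which is (16).

If $3/2\le p\le2$, all these denominators are at most 5. So $\xi$ is a sum of three real sequences with periods 3, 4 and 5. If two were nonconstant, the Chinese remainder theorem would give $\xi$ at least three values. The denominators therefore all divide one of 3, 4, 5, and their least common multiple is the largest of them. Again $q<2r$.

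If $p>2$, the gains also lie in $L^2$, so $q\in\{2,3\}$. It remains to exclude $q=3$ for gains in $L^3$. The density $f$ of $g_i-1$ then satisfies $e^{Ht}f\in L^3(-\infty,R_i)$. Apply Hölder's inequality separately near $R_i$ and away from it to get

$$
e^{-R_ix}|g_i(-H-x)|\le e^{-R_ix}+\int_{-\infty}^{R_i}e^{Ht}|f(t)|e^{-x(R_i-t)}dt=o(x^{-2/3}).
$$

By Lemma 7, $\theta_i>1/3$ for both lanes. This excludes $q=3$. ∎

## 5 Control Design for Weak Lane Changing

### 5.1 Lane-wise controllers at resonance

For $h\in\mathcal I$, let $h_+$ and $h_-$ be obtained by restricting its density to $t>0$ and $t<0$. For $\|h\|<1/2$, the Wiener-Hopf factors of $1+h$ are

$$
[1+h]^\pm=\exp\big((\log(1+h))_\pm\big),\qquad 1+h=[1+h]^+[1+h]^-.
$$

Each factor and its inverse lie in $1+\mathcal I$ and are supported in the corresponding half-line. We use three facts.

- If $h$ is supported in $(-\infty,R_i]$, then $[1+h]^+=(1+h)/[1+h]^-$ is supported in $[0,R_i]$.
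- The power series give $[1+h]^+=1+h_++\mathcal N(h)$. Here $\mathcal N(0)=0$, and $\mathcal N$ has Lipschitz constant $O(\varrho)$ on the ball of small radius $\varrho$.
- By Lemma 1 and the Paley-Wiener theorem, $D-1\in\mathcal I$ is supported in $[0,\infty)$.

**Theorem 9.** *Let an integer $q\ge2$ and $p\in(1,\infty]$ satisfy (16). For each $M$ there is $\eta_0>0$ with the following property. If an $M$-regular system (1)-(2) has $\eta<\eta_0$ and $qR_1/(R_1+R_2)\in\mathbb Z$, then some lane-wise law with real gains in $L^p$ makes it finite-time stable.*

**Proof.** Choose real polynomials with

$$
P_1(\zeta)P_2(\zeta)=1-\zeta^q,\qquad P_i(0)=1,\qquad \deg P_i=q\theta_i.
$$

They exist because $1-\zeta^q$ has the real root 1 and $\lfloor(q-1)/2\rfloor$ pairs of conjugate roots.

By Lemma 2(a), we may take $(f_1,f_2)\in\mathcal I_1\times\mathcal I_2$ as the unknown. On the unit ball, $\|F_i\|_{L^p}$ is bounded independently of $H$. By (10) and Hölder's inequality, we can fix $H=H(M,p)$ so that $\|B-1\|_{\mathcal M}\le1/2$ on that ball. Define

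$$
Z=\kappa^{1/q}(-s)^{-2/q}e^{-sR/q}B^{1/q},\qquad\text{so that}\qquad Z^q=W.
$$

Since $\kappa>0$, the density of $Z$ is real. By (9) and (16), $Z\in\mathcal I$. It is supported in $(-\infty,R/q]$. Its norm and its Lipschitz constant in $(f_1,f_2)$ are $O(\eta^{2/q})$. The same bounds hold for $P_i(Z)-1$, which is supported in $(-\infty,R_i]$.

We solve

$$
[g_i]^+=[P_i(Z)]^+,\qquad i=1,2. \tag{17}
$$

Both sides lie in $1+\mathcal I_i$ when the $f_i$ and $\eta$ are small. Thus (17) is the fixed-point equation in $\mathcal I_1\times\mathcal I_2$ of the map

$$
f_i\longmapsto f_i-[g_i]^++[P_i(Z)]^+=\big([P_i(Z)]^+-1\big)-(\delta_i)_+-\mathcal N(f_i+\delta_i).
$$

Its value at zero is $O(\eta^{2/q})$. Its Lipschitz constant on the ball of radius $\varrho$ is $O(\varrho+\eta^{2/q})$. Choose $\varrho$ small and then $\eta_0$ small. The map is a contraction of that ball, so (17) has a solution.

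For this solution, $g_1g_2=(1-W)u$, where $u=\prod_i[g_i]^-/[P_i(Z)]^-$. By (8), $D-1=(1-W)(u-1)$. Equivalently,

$$
\frac{D-1}{[P_1(Z)]^+[P_2(Z)]^+}=(u-1)\,[P_1(Z)]^-[P_2(Z)]^-.
$$

Both sides belong to $\mathcal I$. The left side is supported in $[0,\infty)$ and the right side in $(-\infty,0]$. Both therefore vanish. Hence $D\equiv1$, and Lemma 1 applies. ∎

For $p\ge3/2$, condition (16) allows only $q\le5$. Theorems 8 and 9 therefore make the table in Section 1 necessary and sufficient once $\eta<\eta_0(M,p)$. For every prime power $q>2$, they also identify $q/(q-2)$ as the exact integrability threshold under weak lane changing.

The bound $3/2$ in Theorem 8(iii) cannot be lowered. Take $\theta_1=5/12$ and $P_1=(1-\zeta^3)(1+\zeta^2)$. Both factors of $1-\zeta^{12}$ are then $1+O(\zeta^2)$, so the proof above needs only $Z\in\mathcal M$ and $Z^2\in\mathcal I$. It gives gains in $L^p$ for each $p<3/2$, although $q/(q-2)=6/5$.

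### 5.2 One-way coordination

**Theorem 10.** *For each $M$ there is $\eta_0>0$ such that every $M$-regular system (1)-(2) with $\eta<\eta_0$ is made finite-time stable by a law (3) with bounded gains and $F_{12}=0$. The same holds with $F_{21}=0$ instead. No condition on $R_1/R_2$ is needed.*

**Proof.** The assumptions are symmetric in the lanes, so take $F_{12}=0$. Let $p=\infty$ and $H=2r_0$. Parametrize $F_{ii}$ by $f_i$ as before. By the proof of Lemma 2(a), we can parametrize $F_{21}$ by

$$
f_3=-e^{-s\tau_1}\int_0^LF_{21}\,(Y_1^0)_1\,dx\in\mathcal I_1,
$$

where $(Y_1^0)_1$ is the lane-1 part of $Y_1^0$. Write $W=-h\tilde h$ with

$$
h=e^{-s\tau_1}G_{21},\qquad \tilde h=\frac{e^{-s\tau_2}G_{12}}{\ell_1\ell_2\nu}.
$$

By (6), the four elements $g_1-1-f_1$, $h-f_3$, $g_2-1-f_2$ and $\tilde h$ of $\mathcal I$ are affine in the unknowns, with constant and linear parts of size $O(\eta)$. The first two are supported in $(-\infty,R_1]$, and the last two in $(-\infty,R_2]$. Moreover, $g_1$ and $\tilde h$ depend only on $f_1$.

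For small $\eta$, we solve three equations in turn by Neumann series.

1. Solve $(g_1-1)_+=0$ for $f_1$. Then $g_1=1+O(\eta)$ is invertible, and both it and its inverse are supported in $(-\infty,0]$.
2. Solve $h_+=0$ for $f_3$ as an affine function of $f_2$. Then $h\tilde h/g_1$ is supported in $(-\infty,R_2]$.
3. Solve $(g_2-1-h\tilde h/g_1)_+=0$ for $f_2\in\mathcal I_2$.

Now $D=g_1(g_2-h\tilde h/g_1)$, so $D-1$ is supported in $(-\infty,0]$. It is also supported in $[0,\infty)$, and hence $D\equiv1$. ∎

## 6 Collocated Observers and Traffic Examples

### 6.1 Lane-wise output injection

Up to exponential scaling within each lane, the error of the collocated observer of [4] obeys

$$
\partial_ty+\Lambda\partial_xy=Ay-\sum_{i=1}^2J_i(x)w_i(L,t),\qquad w_i(0,t)=k_iv_i(0,t),\quad v_i(L,t)=0. \tag{18}
$$

We allow any $J_i\in L^p(0,L)^4$ and take solutions in $L^1$. The observer is *lane-wise* if $J_i$ has only lane-$i$ components, so that each detector corrects only its own lane.

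**Corollary 11.** *Theorems 8 and 9, under their respective assumptions, hold for lane-wise observers (18). Theorem 10 holds with one of the two detectors correcting only its own lane.*

**Proof.** Let $\phi=(\phi^w,\phi^v)$ solve

$$
\partial_t\phi-\Lambda\partial_x\phi=A^\top\phi,\qquad \phi^v_i(0,t)=\frac{\epsilon_ik_i}{\mu_i}\phi_i^w(0,t),\qquad \phi_i^w(L,t)=-\frac1{\epsilon_i}\int_0^LJ_i^\top\phi\,dx.
$$

Integration by parts gives $\int\phi(x,0)^\top y(x,T)\,dx=\int\phi(x,T)^\top y(x,0)\,dx$. The two systems are therefore finite-time stable together, with the same settling time.

The system for $\phi$ has the form (1), (3), with $\phi^w$ in the role of $v$. The speeds $\epsilon_i$ and $\mu_i$ are exchanged, as are $a^{vw}_{12}$ and $a^{vw}_{21}$. This preserves (2), the $R_i$, $\eta$, the integrability of the gains and their lane structure. It also preserves $M$-regularity, with $M^3$ in place of $M$. ∎

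### 6.2 Steady states with a prescribed ratio

Every ratio $R_1/R_2$ occurs in the ARZ model with arbitrarily weak lane changing. Fix any $L$ and any relaxation times, and take $\gamma=1$ and $T_2=\frac34T_1$. Put $u_i=\rho_i^\star/\rho_m$. The steady-state equations give $u_2=\frac34u_1$, and we let $u_1\in(2/3,1)$. As $T_1\to\infty$,

$$
\epsilon_i\to v_m(1-u_i),\qquad \mu_i\to v_m(2u_i-1),
$$

locally uniformly in $u_1$. The limiting ratio $R_1/R_2$ tends to $0$ as $u_1\downarrow2/3$ and to $\infty$ as $u_1\uparrow1$.

Given a target ratio, choose a compact interval of $u_1$ at whose ends the limiting ratio lies strictly on opposite sides of the target. For all large $T_1$, the intermediate value theorem gives a steady state in that interval with exactly the target ratio. These states lie in the regime of [4]. They are $M$-regular with a common $M$, and $\eta\asymp1/T_1$.

Hence, on a road of any length, there are congested steady states of each of the following kinds.

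- At ratio 1:1, bounded lane-wise gains give finite-time convergence.
- At ratio 2:1, square-integrable lane-wise gains do, but bounded ones cannot.
- At ratio $\sqrt2$:1, no lane-wise gains in any $L^p$ with $p>1$ do, while bounded gains with one-way coordination suffice.

## 7 Conclusion

The cross-lane gains in the controller and observer of [4] cannot all be removed while keeping bounded gains and finite-time convergence, unless the two round-trip times are equal. Singular gains admit further rational ratios. For weak lane changing these ratios are determined exactly for each $p\ge3/2$, and one direction of communication suffices at every ratio.

The results concern the linearized model, with static integral feedback or static output injection. They do not restrict controllers with memory or designs that seek only exponential convergence. We have not decided existence at resonance for strong lane changing, the full list of ratios for $1<p<3/2$, or whether gains that are only in $L^1$ can work at an irrational ratio.
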